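\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newenvironment{proof}{\noindent{\bf Proof}. }{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\J}{{\cal J}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cE}{{\cal E}}
\newcommand{\dist}{\operatorname{dist}}

\title{Best Possible Second-order Optimality Conditions\\ for Constrained Minimax Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dai and Zhang (2020) obtained second-order optimality conditions for local minimax points of problems with coupled constraints, assuming Jacobian uniqueness for the lower-level problem. The recent extension by Ma and Ye (2025) keeps a lower-level constraint qualification and concerns calm points, at which the maximizing player moves at most proportionally to the minimizing player. We remove these restrictions. We prove a necessary condition that requires no regularity of the lower-level problem, and a sufficient condition, obtained by making its inequalities strict, that requires no constraint qualification at either level. We then show that these conditions cannot be improved using first and second derivatives at the point, provided that the upper-level constraints are metrically subregular and the lower-level equality constraints have full rank. The sufficient condition is the weakest possible one. The necessary condition is the strongest possible one whenever the lower-level problem satisfies the Fritz John second-order sufficient condition. Under lower-level linear independence, we determine the strongest necessary condition without this last assumption.

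\vskip 6pt \noindent \textbf{Key words}: constrained minimax optimization, local minimax point, coupled constraints, Fritz John multipliers, necessary optimality conditions, sufficient optimality conditions.
\vskip 12pt \noindent \textbf{AMS subject classification}: 90C30, 90C46, 90C47
\end{abstract}

\section{Introduction}

Robust optimization and adversarial learning lead to games in which a minimizing player moves first and thereby also changes the options of the maximizing player. We study such games in the form
\begin{equation}\label{P}
\min_{x\in\Phi}\ \max_{y\in Y(x)} f(x,y),
\end{equation}
where
$$
\Phi=\{x\in\R^n: H(x)=0,\ G(x)\le 0\},\qquad
Y(x)=\{y\in\R^m: h(x,y)=0,\ g(x,y)\le 0\}.
$$
The mappings $H,G,h,g$ have $n_1,n_2,m_1,m_2$ components, and any of these numbers may be zero. The inner maximization problem is denoted by $({\rm P}_x)$.

Local minimax points were introduced for unconstrained games by Jin, Netrapalli and Jordan (2020) \cite{JNJ}, and for Problem (\ref{P}) by Dai and Zhang (2020) \cite{DZ}. Balls are closed below, and a maximum over the empty set is $-\infty$.

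\begin{definition}\label{def:lm}
Let $x^*\in\Phi$ and $y^*\in Y(x^*)$. We call $(x^*,y^*)$ a local minimax point if there is a radius function $\eta\ge0$, tending to $0$ at $0$, such that
$$
f(x^*,y)\le f(x^*,y^*)\le\max\{f(x,y'):y'\in Y(x)\cap\B_{\eta(\delta)}(y^*)\}
$$
for all small $\delta>0$, all $x\in\Phi\cap\B_\delta(x^*)$ and all $y\in Y(x^*)\cap\B_\delta(y^*)$. The point is called calm if one can take $\eta(\delta)=O(\delta)$.
\end{definition}

Dai and Zhang \cite[Theorems 3.1 and 3.2]{DZ} proved second-order necessary and sufficient conditions under Jacobian uniqueness for $({\rm P}_{x^*})$. This means the linear independence constraint qualification (LICQ), strict complementarity and second-order sufficiency. Jiang and Chen (2023) \cite{JC} treated nonsmooth objectives with uncoupled convex constraints. Ma, Yao, Ye and Zhang (2023) \cite{MYYZ} introduced calm local minimax points. The closest work to ours is that of Ma and Ye (2025) \cite{MY}, who extended the calm theory to coupled constraints. Their multiplier rules hold at calm points under a lower-level qualification such as the Mangasarian-Fromovitz constraint qualification (MFCQ), and their sufficient conditions certify calm points. In neighboring fields, R\"uckmann and Shapiro (2001) \cite{RS} gave no-gap conditions for generalized semi-infinite programs whose value function is second-order directionally differentiable and epiregular. Liu, Xu and Zhang (2025) \cite{LXZ} gave second-order conditions for bilevel programs with a locally unique lower-level solution.

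Several of our tools are classical. Testing along parabolic arcs goes back to Ben-Tal (1980) \cite{BT}. Lower-level Fritz John multipliers were used for first-order conditions by Jongen, R\"uckmann and Stein (1998) \cite{JRS}. For a perturbation along one fixed path, auxiliary problems describing solutions that move at a linear or square-root rate are known from Gauvin and Janin (1988) \cite{GJ} and Bonnans and Shapiro (2000) \cite[Chapter 4]{BS}. Our conditions are built from expressions of the same type.

Without lower-level regularity, the maximizing player may have to move at different rates as $x$ approaches $x^*$ in different ways. In this paper we show that one family of tests controls all these rates. This gives necessary and sufficient conditions free of lower-level constraint qualifications and of calmness (Theorems \ref{th:nec} and \ref{th:suf}). We then ask when a given second-order Taylor expansion of the data forces local minimaxity, and when it excludes it. Assume that the upper-level constraints are metrically subregular and that $\J_yh(x^*,y^*)$ has full row rank. Theorem \ref{th:best} answers the first question completely. Theorems \ref{th:best} and \ref{th:licq} answer the second whenever $({\rm P}_{x^*})$ satisfies either second-order sufficiency or LICQ.

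\section{Estimates for the Lower-level Problem}\label{sec2}

Throughout, $x^*\in\Phi$, $y^*\in Y(x^*)$, and all data are twice continuously differentiable near the reference point. We normalize $(x^*,y^*)=(0,0)$ and $f(0,0)=0$. We also delete the inactive constraints, so that $G(0)=0$ and $g(0,0)=0$. Derivatives without an argument are taken at the origin. We write $z=(x,y)$, and $\nabla^2F[p]^2$ denotes the second derivative of $F$ evaluated at $(p,p)$.

Put $g_0=-f$ and $I=\{0,1,\ldots,m_2\}$. We call $y$ a \emph{response} to $x$ if $h(x,y)=0$ and $g_i(x,y)\le0$ for all $i\in I$. The origin is a local minimax point if and only if $0$ is a local maximizer of $({\rm P}_0)$ and
\begin{equation}\label{resp}
\mbox{each $x\in\Phi$ near $0$ has a response $y(x)$, with $y(x)\to0$ as $x\to0$.}
\end{equation}
Indeed, in one direction take $\delta=\|x\|$ in Definition \ref{def:lm}. In the other, take $y(0)=0$ and $\eta(\delta)=\sup\{\|y(x)\|:x\in\Phi\cap\B_\delta(0)\}$.

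For $\pi=(\mu,\lambda)\in\R^{m_1}\times\R^I_+$ define
$$
\cL_\pi=\mu^Th-\sum_{i\in I}\lambda_ig_i,\qquad a_\pi=\nabla_x\cL_\pi,\qquad Q_\pi(d,e)=\nabla^2\cL_\pi[(d,e)]^2 .
$$
The Fritz John multipliers of $({\rm P}_0)$, together with zero, form the polyhedral cone $\Pi=\{\pi:\nabla_y\cL_\pi=0\}$. Fix a finite set $\cE$ generating this cone. By Farkas' lemma, the system
\begin{equation}\label{lin}
\J_yh\,y+p^h=0,\qquad \nabla_yg_i^Ty+p_i\le0\quad(i\in I)
\end{equation}
has a solution $y$ if and only if $p=(p^h,(p_i)_{i\in I})$ satisfies
\begin{equation}\label{farkas}
\mu^Tp^h-\sum_{i\in I}\lambda_ip_i\ge0\qquad\forall\,\pi\in\cE.
\end{equation}
For $d\in\R^n$ let
$$
\begin{array}{l}
S(d)=\{e\in\R^m:\J h\,(d,e)=0,\ \nabla g_i^T(d,e)\le0\ (i\in I)\},\\[3pt]
\Pi(d)=\{\pi\in\Pi:a_\pi^Td=0\}.
\end{array}
$$
Then $\cC=S(0)$ is the critical cone of $({\rm P}_0)$. By (\ref{farkas}), $S(d)\ne\emptyset$ if and only if $a_\pi^Td\ge0$ for all $\pi\in\cE$. In that case $\Pi(d)$ is generated by $\cE\cap\Pi(d)$. For the upper level let
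$$
\begin{array}{rl}
T=&\{d:\J H\,d=0,\ \J G\,d\le0\},\\[3pt]
T^2(d)=&\{w:\J H\,w+\nabla^2H[d]^2=0,\\
&\quad\ \ \nabla G_i^Tw+\nabla^2G_i[d]^2\le0\mbox{ whenever }\nabla G_i^Td=0\}.
\end{array}
$$
Note that $T^2(0)=T$.

\begin{definition}\label{def:test}
A pair $(d,w)$ is a test pair if $d\in T$, $w\in T^2(d)$, $S(d)\ne\emptyset$, and either $d\ne0$ or $S(w)=\emptyset$. For a test pair put
$$
q_\pi(d,w,e)=a_\pi^Tw+Q_\pi(d,e)
$$
and
\begin{equation}\label{sigma}
\sigma(d,w)=\sup_{e\in S(d),\ (d,e)\ne0}\ \ \min_{\pi\in\Pi(d),\ \|\pi\|=1}\ \frac{q_\pi(d,w,e)}{\|(d,e)\|^2},
\end{equation}
where $\min\emptyset=+\infty$ and $\sup\emptyset=-\infty$.
\end{definition}

A test pair represents the arc $x=td+t^2w/2$, and $e$ represents the reply $y=te$. Pairs with $d=0$ thus concern replies of size $\|x\|^{1/2}$. The inequality $\sigma(d,w)>0$ simply says that some $e\in S(d)$ satisfies $q_\pi(d,w,e)>0$ for all $\pi\in\Pi(d)\setminus\{0\}$.

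We repeatedly use Hoffman's lemma \cite{Hof}: the distance from a point to the solution set of a consistent linear system is at most a constant times its violation of the system, and the constant depends only on the coefficient matrix. We also use two consequences of full row rank of $\J_yh$. First, the inverse function theorem gives $\kappa>0$ with
\begin{equation}\label{corr}
\dist\big(y,\{y':h(x,y')=0\}\big)\le\kappa\|h(x,y)\|\quad\mbox{for $(x,y)$ near the origin.}
\end{equation}
Second, no nonzero element of $\Pi$ has $\lambda=0$, so there is $\nu>0$ with
\begin{equation}\label{nu}
\sum_{i\in I}\lambda_i\ge\nu\|\pi\|\qquad\forall\,\pi\in\Pi.
\end{equation}

\subsection{Along parabolic arcs}

The metric subregularity constraint qualification (MSCQ) holds for $\Phi$ if
$$
\dist(x,\Phi)=O\big(\|H(x)\|+\|\max\{G(x),0\}\|\big)\quad\mbox{as }x\to0.
$$
It follows from MFCQ, and it also holds when $H$ and $G$ are affine.

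\begin{lemma}\label{lem:arc}
Let MSCQ hold for $\Phi$, and let $d\in T$, $w\in T^2(d)$ and $t_k\downarrow0$. Then there are $x_k\in\Phi$ with
\begin{equation}\label{arc}
x_k=t_kd+\tfrac12t_k^2w+o(t_k^2).
\end{equation}
\end{lemma}
\begin{proof}
At $t_kd+t_k^2w/2$, the constraints with $\nabla G_i^Td<0$ hold for large $k$. By Taylor's formula the remaining ones are violated by $o(t_k^2)$. Now apply MSCQ.
\end{proof}

The next estimate places no restriction on the rate at which $y_k$ tends to zero.

\begin{proposition}\label{prop:upper}
Let $(d,w)$ be a test pair, let $x_k$ satisfy (\ref{arc}) with $t_k\downarrow0$, and let $\beta\in\R^I_+$. Suppose that $z_k=(x_k,y_k)\to0$ and
$$
h(z_k)=0,\qquad g_i(z_k)\le-\beta_i\|z_k\|^2\quad(i\in I).
$$
Then, for large $k$, there are $e_k\in S(d)$ with $(d,e_k)\neq0$ and numbers $\varepsilon_k\to0$ such that
\begin{equation}\label{upper}
q_\pi(d,w,e_k)\ge\big(2\lambda^T\beta-\varepsilon_k\|\pi\|\big)\|(d,e_k)\|^2\qquad\forall\,\pi\in\Pi(d).
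\end{equation}
\end{proposition}
\begin{proof}
Put $r_k=\|z_k\|$. We first show that $t_k=O(r_k)$. This is clear if $d\ne0$. If $d=0$, then $S(w)=\emptyset$, so $a_\pi^Tw<0$ for some $\pi\in\Pi$. The claim then follows from
$$
0\le\cL_\pi(z_k)=\tfrac12t_k^2\big(a_\pi^Tw+o(1)\big)+O(r_k^2).
$$

Hence $x_k=t_kd+O(r_k^2)$. By Taylor's formula, $y_k$ violates the linear system defining the nonempty set $S(t_kd)=t_kS(d)$ by $O(r_k^2)$. Hoffman's lemma gives $e_k\in S(d)$ with
$$
z_k=t_k(d,e_k)+O(r_k^2).
$$
In particular $t_k\|(d,e_k)\|/r_k\to1$. Uniformly in $\pi\in\Pi(d)$ we have
$$
\begin{array}{rl}
\lambda^T\beta\,r_k^2\le\cL_\pi(z_k)&=a_\pi^Tx_k+\tfrac12Q_\pi(z_k)+\|\pi\|\,o(r_k^2)\\[3pt]
&=\tfrac12t_k^2\,q_\pi(d,w,e_k)+\|\pi\|\,o(r_k^2).
\end{array}
$$
Division by $t_k^2/2$ gives (\ref{upper}).
\end{proof}

\subsection{Along arbitrary feasible sequences}

We now construct responses. No constraint qualification is assumed in this subsection.

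\begin{lemma}\label{lem:lift}
Let $s_k>0$, $s_k\to0$, $x_k/s_k\to d$, $e\in S(d)$ and $\beta\in\R^I_+$. Suppose that
\begin{equation}\label{lifthyp}
\liminf_{k\to\infty}\frac{2a_\pi^Tx_k}{s_k^2}+Q_\pi(d,e)\ge2\lambda^T\beta\qquad\forall\,\pi\in\cE.
\end{equation}
Then there are $y_k$ such that
\begin{equation}\label{lift}
y_k=s_ke+o(s_k),\quad h(x_k,y_k)=o(s_k^2),\quad g_i(x_k,y_k)\le-\beta_is_k^2+o(s_k^2)\quad(i\in I).
\end{equation}
\end{lemma}
\begin{proof}
Define $p_k$ by
$$
p_k^h=\J_xh\,x_k+\tfrac12s_k^2\nabla^2h[(d,e)]^2,\qquad
p_{k,i}=\nabla_xg_i^Tx_k+\tfrac12s_k^2\nabla^2g_i[(d,e)]^2+\beta_is_k^2.
$$
At $p_k$, the left side of (\ref{farkas}) equals
$$
a_\pi^Tx_k+\tfrac12s_k^2Q_\pi(d,e)-s_k^2\lambda^T\beta\ge-o(s_k^2).
$$
Hoffman's lemma, applied to (\ref{farkas}), gives $p_k'=p_k+o(s_k^2)$ for which (\ref{lin}) is consistent. Since $x_k=s_kd+o(s_k)$ and $e\in S(d)$, the point $s_ke$ violates this system by $o(s_k)$. A second application of Hoffman's lemma gives a solution $y_k=s_ke+o(s_k)$ of it. Then $(x_k,y_k)=s_k(d,e)+o(s_k)$, and Taylor's formula yields (\ref{lift}).
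\end{proof}

A feasible sequence need not be asymptotic to any parabola. The next proposition is the main step: at a scale chosen by means of the multipliers, a single test pair still governs a subsequence.

\begin{proposition}\label{prop:scale}
Let $x_k\in\Phi\setminus\{0\}$ and $x_k\to0$. After passing to a subsequence, there are numbers $s_k$ with $\|x_k\|\le s_k=O(\|x_k\|^{1/2})$ and a test pair $(d,w)$ with the following property. Whenever $e\in S(d)$ and $\beta\in\R^I_+$ satisfy
\begin{equation}\label{margin}
q_\pi(d,w,e)\ge2\lambda^T\beta\qquad\forall\,\pi\in\Pi(d),
\end{equation}
there are $y_k$ satisfying (\ref{lift}).
\end{proposition}
\begin{proof}
Define $s_k>0$ and $w_k$ by
$$
s_k^2=\max\Big(\{\|x_k\|^2\}\cup\{-2a_\pi^Tx_k:\pi\in\cE\}\Big),\qquad w_k=2x_k/s_k^2.
$$
The bounds on $s_k$ are clear, and $a_\pi^Tw_k\ge-1$ for $\pi\in\cE$. Pass to a subsequence along which
$$
x_k/s_k\to d,\qquad a_\pi^Tw_k\to\ell_\pi\in[-1,+\infty]\quad(\pi\in\cE),
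$$
and put $\cE'=\{\pi\in\cE:\ell_\pi<\infty\}$. The number $a_\pi^Td=\lim s_ka_\pi^Tw_k/2$ is nonnegative for $\pi\in\cE$ and zero for $\pi\in\cE'$. Thus $S(d)\ne\emptyset$ and $\cE'\subset\Pi(d)$.

Since $x_k\in\Phi$ and $\|x_k\|\le s_k$, Taylor's formula gives $d\in T$ and
$$
\J H\,w_k+\nabla^2H[d]^2=o(1),\qquad \J G\,w_k+\nabla^2G[d]^2\le o(1).
$$
So $w_k$, which may be unbounded, violates the following linear system in $w$ by $o(1)$:
$$
\J H\,w+\nabla^2H[d]^2=0,\qquad \J G\,w+\nabla^2G[d]^2\le0,\qquad a_\pi^Tw=\ell_\pi\quad(\pi\in\cE').
$$
The right-hand sides for which a linear system is consistent form a closed set. Hence this system has a solution $w$, and $w\in T^2(d)$.

If $d=0$, then $s_k>\|x_k\|$ for large $k$, so that $\min_{\pi\in\cE}a_\pi^Tw_k=-1$. Thus $a_\pi^Tw=\ell_\pi=-1$ for some $\pi\in\cE'$, and $S(w)=\emptyset$. In every case $(d,w)$ is a test pair.

Finally, let (\ref{margin}) hold. The left side of (\ref{lifthyp}) equals $q_\pi(d,w,e)$ for $\pi\in\cE'$ and $+\infty$ for $\pi\in\cE\setminus\cE'$. Therefore Lemma \ref{lem:lift} applies.
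\end{proof}

\begin{corollary}\label{cor:resp}
Suppose that $\sigma(d,w)>0$ for every test pair. Then there are $\gamma,M,\delta>0$ such that for each $x\in\Phi\cap\B_\delta(0)$ some $y$ satisfies
$$
\|y\|\le M\|x\|^{1/2},\qquad h(x,y)=0,\qquad g_i(x,y)\le-\gamma\|(x,y)\|^2\quad(i\in I).
$$
\end{corollary}
\begin{proof}
Otherwise there are $x_k\in\Phi\cap\B_{1/k}(0)$ for which no such $y$ exists with $\gamma=1/k$ and $M=k$. Clearly $x_k\ne0$. Take the subsequence, the numbers $s_k$ and the test pair $(d,w)$ from Proposition \ref{prop:scale}.

The matrix $\J_yh$ has full row rank. If not, there is a unit vector $\pi=(\mu,0)$ with $\pm\pi\in\Pi$. Then $S(d)\ne\emptyset$ forces $\pm\pi\in\Pi(d)$, and so $\sigma(d,w)\le0$.

Since $\sigma(d,w)>0$, condition (\ref{margin}) holds for some $e\in S(d)$ and some $\beta=(\gamma',\ldots,\gamma')$ with $\gamma'>0$. By (\ref{corr}), we can move the resulting points $y_k$ by $o(s_k^2)$ so that $h(x_k,y_k)=0$. For large $k$ we then have
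$$
g_i(x_k,y_k)\le-\tfrac12\gamma's_k^2,\qquad \|(x_k,y_k)\|=O(s_k),\qquad \|y_k\|=O(\|x_k\|^{1/2}).
$$
This contradicts the choice of $x_k$.
\end{proof}

The Fritz John second-order sufficient condition for $({\rm P}_0)$ reads
\begin{equation}\label{sosc}
\mbox{for each $e\in\cC\setminus\{0\}$ there is $\pi\in\Pi$ with }Q_\pi(0,e)<0.
\end{equation}
Its meaning is well known; we include the short argument.

\begin{lemma}\label{lem:sosc}
Condition (\ref{sosc}) fails if and only if there are nonzero $y_k\to0$ with
$$
h(0,y_k)=o(\|y_k\|^2),\qquad g_i(0,y_k)\le o(\|y_k\|^2)\quad(i\in I).
$$
In particular, (\ref{sosc}) gives $\gamma>0$ such that $f(0,y)\le-\gamma\|y\|^2$ for all $y\in Y(0)$ near $0$.
\end{lemma}
\begin{proof}
If (\ref{sosc}) fails at $e$, apply Lemma \ref{lem:lift} with $x_k=0$ and $\beta=0$. Conversely, given such $y_k$, any cluster point $e$ of $y_k/\|y_k\|$ lies in $\cC$. For each $\pi\in\Pi$, the inequality $\cL_\pi(0,y_k)\ge-o(\|y_k\|^2)$ gives $Q_\pi(0,e)\ge0$.
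\end{proof}

\section{Optimality Conditions}

We keep the normalization of Section \ref{sec2}.

\begin{theorem}\label{th:nec}
(Necessary Optimality Conditions) Let the origin be a local minimax point of Problem (\ref{P}), and let MSCQ hold for $\Phi$. Then for each $e\in\cC$ there is $\pi\in\Pi\setminus\{0\}$ with $Q_\pi(0,e)\le0$, and
\begin{equation}\label{NC}
\sigma(d,w)\ge0\quad\mbox{for every test pair }(d,w).
\end{equation}
\end{theorem}
\begin{proof}
The first assertion is the classical Fritz John second-order necessary condition at a local maximizer of $({\rm P}_0)$; see \cite{BT,BS}. Given a test pair, take $x_k$ from Lemma \ref{lem:arc} and $y_k=y(x_k)$ from (\ref{resp}). Proposition \ref{prop:upper} with $\beta=0$ gives $\sigma(d,w)\ge-\varepsilon_k$, where $\varepsilon_k\to0$.
\end{proof}

\begin{remark}
At a calm point we may take $y_k=O(\|x_k\|)$, and the proof gives more. The estimate $t_k=O(r_k)$ then rules out test pairs with $d=0$. For the other pairs $e_k$ is bounded, so some $e\in S(d)$ satisfies $q_\pi(d,w,e)\ge0$ for all $\pi\in\Pi(d)$.
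\end{remark}

\begin{theorem}\label{th:suf}
(Second-order Sufficient Optimality Conditions) Suppose that (\ref{sosc}) holds and that
\begin{equation}\label{SC}
\sigma(d,w)>0\quad\mbox{for every test pair }(d,w).
\end{equation}
Then there are $\gamma,M>0$ such that, for all $x\in\Phi$ and $y\in Y(0)$ near $0$,
$$
f(0,y)+\gamma\|y\|^2\le f(0,0)\le\max\big\{f(x,y'):y'\in Y(x),\ \|y'\|\le M\|x\|^{1/2}\big\}-\gamma\|x\|^2.
$$
In particular, the origin is a local minimax point with $\eta(\delta)=M\sqrt\delta$.
\end{theorem}
\begin{proof}
Lemma \ref{lem:sosc} gives the left inequality, and Corollary \ref{cor:resp} gives the right one.
\end{proof}

We next show that these conditions use all the information contained in the derivatives of order at most two.

\begin{definition}
A function is negligible if it is twice continuously differentiable near the origin and its value, gradient and Hessian vanish there. A replica of Problem (\ref{P}) is a problem obtained by adding negligible functions to $f$ and to the components of $h$ and $g$, with $\Phi$ unchanged.
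\end{definition}

A condition on the values and the first two derivatives at the origin cannot distinguish between replicas. If it is sufficient, it can hold only when the origin is a local minimax point of every replica. If it is necessary, it must hold as soon as the origin is a local minimax point of one replica.

\begin{lemma}\label{lem:major}
Let $Z\subset\R^N\setminus\{0\}$, and let $\chi:Z\to\R$ satisfy $\max\{\chi(z),0\}=o(\|z\|^2)$ as $z\to0$ in $Z$. Then there is a negligible function $\rho$ with $\rho(z)>\chi(z)$ for all $z\in Z$ near $0$.
\end{lemma}
\begin{proof}
For small $r>0$ put
$$
\varepsilon(r)=r+\sup\Big(\{0\}\cup\{\chi(z)/\|z\|^2:z\in Z,\ \|z\|\le r\}\Big),\qquad
\alpha(r)=\frac1r\int_{2r}^{3r}\varepsilon(s)\,ds,
$$
and let $\alpha(0)=0$. The function $\varepsilon$ is nondecreasing and tends to $0$ at $0$. Hence $\alpha$ is continuous and nondecreasing, and $\alpha(r/2)\ge\varepsilon(r)$. Let
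$$
\rho_0(r)=8\int_0^r(r-s)\alpha(s)\,ds\ \ge\ \alpha(r/2)\,r^2,\qquad \rho(z)=\rho_0(\|z\|).
$$
Then $\rho>\chi$ on $Z$ near $0$. For $\|z\|=r>0$, the eigenvalues of $\nabla^2\rho(z)$ are among $\rho_0''(r)$ and $\rho_0'(r)/r$. Both tend to $0$ with $r$, so $\rho$ is negligible.
\end{proof}

\begin{theorem}\label{th:best}
(Optimality of the Conditions) Suppose that MSCQ holds for $\Phi$ and that $\J_yh$ has full row rank (no restriction if $m_1=0$).
\begin{itemize}
\item[(i)] The origin is a local minimax point of every replica if and only if (\ref{sosc}) and (\ref{SC}) hold.
\item[(ii)] Let (\ref{sosc}) hold. Then the origin is a local minimax point of some replica if and only if (\ref{NC}) holds.
\end{itemize}
\end{theorem}
\begin{proof}
The conditions are the same for all replicas. So Theorem \ref{th:suf} gives the ``if'' part of (i), and Theorem \ref{th:nec} gives the ``only if'' part of (ii). In the constructions below we change $g_i$ for all $i\in I$, which includes changing $f=-g_0$.

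Suppose that (\ref{sosc}) fails, and take $y_k$ from Lemma \ref{lem:sosc}. By (\ref{corr}) we may assume that $h(0,y_k)=0$. Apply Lemma \ref{lem:major} to $Z=\{(0,y_k)\}$ and $\chi=\max_{i\in I}g_i$. In the replica with data $g_i-\rho$, the points $y_k$ are, for large $k$, feasible for $({\rm P}_0)$ with positive objective value. The origin is not a local minimax point of this replica.

Suppose next that $\sigma(d,w)\le0$ for some test pair. Take $x_k$ from Lemma \ref{lem:arc}; after discarding finitely many terms, $x_k\ne0$. Near the origin, let
$$
Z=\{(x_k,y):k\ge1,\ h(x_k,y)=0\},\qquad \chi=-\max_{i\in I}g_i.
$$
If $\chi$ violated the hypothesis of Lemma \ref{lem:major}, there would be $\gamma>0$ and a sequence in $Z$ tending to $0$ along which $g_i(z)\le-\gamma\|z\|^2$ for all $i\in I$. Its indices $k$ tend to infinity. Proposition \ref{prop:upper} and (\ref{nu}) would then give $\sigma(d,w)\ge2\gamma\nu>0$. So the lemma applies, and $\max_{i\in I}(g_i+\rho)>0$ on $Z$ near $0$. In the replica with data $g_i+\rho$, the points $x_k$ with large $k$ have no response in a fixed neighborhood of $0$. Thus (\ref{resp}) fails, and (i) is proved.

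Finally, let (\ref{sosc}) and (\ref{NC}) hold. For an integer $j\ge1$, replace each $g_i$, $i\in I$, by $g_i-\|z\|^2/j$. This changes neither $\Pi$, nor $S$, nor the test pairs, and by (\ref{nu}) the new values of $\sigma$ are at least $2\nu/j$. Corollary \ref{cor:resp} therefore gives $\delta_j>0$ such that each $x\in\Phi\cap\B_{\delta_j}(0)$ admits a point $y$ with
$$
\|y\|\le1/j,\qquad h(x,y)=0,\qquad \max_{i\in I}g_i(x,y)\le\|(x,y)\|^2/j.
$$
We may assume that $\delta_j$ decreases strictly to $0$. For $\delta_{j+1}<\|x\|\le\delta_j$, let $y(x)$ be such a point. Apply Lemma \ref{lem:major} to $Z=\{(x,y(x))\}$ and $\chi=\max_{i\in I}g_i$. The replica with data $g_i-\rho$ satisfies (\ref{resp}). It also satisfies (\ref{sosc}), so $0$ is a local maximizer of its lower-level problem. This proves (ii).
\end{proof}

When (\ref{sosc}) fails, more than (\ref{NC}) can be necessary. We now find the exact condition under LICQ, that is, when the vectors $\nabla_yh_j$ $(1\le j\le m_1)$ and $\nabla_yg_i$ $(1\le i\le m_2)$ are linearly independent.

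Under LICQ, at most one $\pi^*\in\Pi$ has $\lambda_0=1$. If it exists, it generates $\Pi$, and we write $\cL,a,Q$ for $\cL_{\pi^*},a_{\pi^*},Q_{\pi^*}$. Define
$$
\begin{array}{l}
\Lambda=\{(u,v):a+\J H^Tu+\J G^Tv=0,\ v\ge0\},\\[3pt]
\Theta(d)=\sup\big\{u^T\nabla^2H[d]^2+v^T\nabla^2G[d]^2:(u,v)\in\Lambda\big\}.
\end{array}
$$
By Farkas' lemma, $\Lambda\ne\emptyset$ if and only if $a^Td\ge0$ for all $d\in T$. Suppose this holds, and let $d\in T$ satisfy $a^Td=0$. Then $v_i\nabla G_i^Td=0$ for all $(u,v)\in\Lambda$, and linear programming duality gives
\begin{equation}\label{LP}
\inf\{a^Tw:w\in T^2(d)\}=\Theta(d),
\end{equation}
where the infimum is attained if it is finite.

\begin{theorem}\label{th:licq}
(Strongest Necessary Optimality Conditions under LICQ) Suppose that MSCQ holds for $\Phi$ and LICQ holds for $({\rm P}_0)$ at $0$. If the origin is a local minimax point, then:
\begin{itemize}
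\item[(a)] $\pi^*$ exists, and $Q(0,e)\le0$ for all $e\in\cC$;
\item[(b)] $\Lambda\ne\emptyset$;
\item[(c)] for each $d\in T\setminus\{0\}$ with $a^Td=0$, there is $e\in S(d)$ such that
\begin{equation}\label{c1}
Q(d,e)+\Theta(d)\ge0,
\end{equation}
or there are $e\in S(d)$ and $\bar e\in\cC\setminus\{0\}$ such that
\begin{equation}\label{c2}
Q(0,\bar e)=0,\qquad\big\langle\nabla^2\cL\,(d,e),(0,\bar e)\big\rangle\ge0.
\end{equation}
\end{itemize}
Conversely, if (a)--(c) hold, then the origin is a local minimax point of a replica in which only $f$ is changed.
\end{theorem}
\begin{proof}
Condition (a) is the classical necessary condition for $({\rm P}_0)$ under LICQ, so we assume it in both directions.

\emph{Step 1: uncoupling the constraints.} By LICQ, there is a matrix $B$ such that $(x,y)\mapsto(x,h(x,y),g(x,y),By)$ is a local $C^2$ diffeomorphism. This change of variables preserves negligible functions and, by (\ref{resp}), local minimaxity. It leaves $x$ unchanged, and $\nabla_y\cL=0$. Hence $a$ is unchanged, while $\nabla^2\cL$ and the sets $\{d\}\times S(d)$ transform by its derivative. So (a)--(c) are preserved as well. We may therefore assume that the components of $h$ and $g$ are coordinates of $y$, and that
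$$
Y(x)=K:=\{0\}^{m_1}\times\R^{m_2}_-\times\R^{m-m_1-m_2}.
$$
Put $b=\nabla_yf$ and $W=\nabla^2_{xy}f$. Then $\cL=f-b^Ty$, $b^Ty\le0$ on $K$, and $S(d)=\cC=K\cap b^\perp$ whenever $a^Td=0$.

If $e,\bar e\in\cC$ and $Q(0,\bar e)=0$, then $Q(0,\bar e+se)\le0$ for all $s>0$, which gives $\langle\nabla^2\cL\,(0,e),(0,\bar e)\rangle\le0$. Thus the second alternative in (c) is equivalent to
\begin{equation}\label{c2u}
Q(0,\bar e)=0\ \mbox{ and }\ d^TW\bar e\ge0\quad\mbox{for some unit vector }\bar e\in\cC.
\end{equation}

\emph{Step 2: necessity.} For $d\in T$ and $w\in T^2(d)$, take $x_k$ from Lemma \ref{lem:arc} and responses $y_k\to0$. For large $k$ we have $f(0,y_k)\le0\le f(x_k,y_k)$. Integrating $\nabla_xf$ along the segment from $(0,y_k)$ to $z_k=(x_k,y_k)$, we obtain
\begin{equation}\label{mixed}
0\le a^Tx_k+x_k^TWy_k+O(\|x_k\|^2)+o(\|x_k\|\,\|y_k\|).
\end{equation}
With $d=0$, division by $t_k^2$ gives $a^Tw\ge0$ for all $w\in T$. This is (b).

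Now let $d\ne0$ and $a^Td=0$. If $\Theta(d)=+\infty$, then (\ref{c1}) holds. Otherwise choose $w$ attaining the infimum in (\ref{LP}). From $0\le f(z_k)\le\cL(z_k)$ we get
\begin{equation}\label{two}
b^Ty_k\ge-O(\|z_k\|^2),\qquad t_k^2\,\Theta(d)+Q(z_k)\ge-o(\|z_k\|^2).
\end{equation}
If $y_k/t_k$ has a cluster point $e$, then (\ref{two}) gives $e\in\cC$ and (\ref{c1}). If not, then $\|y_k\|/t_k\to\infty$. Let $\bar e$ be a cluster point of $y_k/\|y_k\|$. By (\ref{two}), $\bar e\in\cC$ and $Q(0,\bar e)\ge0$, so $Q(0,\bar e)=0$ by (a). Dividing (\ref{mixed}) by $t_k\|y_k\|$ and using $a^Tx_k=O(t_k^2)$ gives $d^TW\bar e\ge0$. This is (\ref{c2u}).

\emph{Step 3: the converse.} Define $c(0)=0$ and
$$
c(s)=\exp(-1/s)\big(\sin(1/s),\sin(2/s),\ldots,\sin(n/s)\big)^T\qquad(s>0).
$$
A nonzero trigonometric polynomial with mean zero takes positive values in every period. Hence for each $d\ne0$ there are arbitrarily small $s>0$ with $d^Tc(s)>0$. The mapping $y\mapsto c(\|y\|)$ is smooth and all its derivatives vanish at $0$. Therefore
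$$
f_1(x,y)=a^Tx+b^Ty+\tfrac12Q(x,y)+x^Tc(\|y\|)
$$
differs from $f$ by a negligible function.

For $y\in K$, Hoffman's lemma gives $\dist(y,\cC)=O(|b^Ty|)$. Comparing $y$ with its projection onto $\cC$ and using (a), we get $Q(0,y)\le O(\|y\|\,|b^Ty|)$. Thus $f_1(0,y)\le0$ for $y\in K$ near $0$.

For $x\in\Phi\setminus\{0\}$ put
$$
\psi(x)=\min_{y\in K,\ \|y\|\le1}\left\{\|y\|+\frac{\max\{-f_1(x,y),0\}}{\|x\|^2}\right\}.
$$
We claim that $\psi(x)\to0$ as $x\to0$. It suffices to consider sequences $x_k\to0$ in $\Phi\setminus\{0\}$ with $x_k/\|x_k\|\to d$. Then $d\in T$, and $a^Td\ge0$ by (b). There are three cases.

If $a^Td>0$, the choice $y=0$ gives $\psi(x_k)=0$ for large $k$.

Let $a^Td=0$ and let (\ref{c1}) hold. For each $(u,v)\in\Lambda$, expanding $u^TH(x_k)+v^TG(x_k)\le0$ gives
$$
2a^Tx_k\ge u^T\nabla^2H[x_k]^2+v^T\nabla^2G[x_k]^2+o(\|x_k\|^2).
$$
Hence $\liminf 2f_1(x_k,\|x_k\|e)/\|x_k\|^2\ge\Theta(d)+Q(d,e)\ge0$, and $\psi(x_k)\to0$.

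Let $a^Td=0$ and let (\ref{c2u}) hold. Fix $s\in(0,1)$ with $d^Tc(s)>0$. Since $f_1(0,s\bar e)=0$,
$$
f_1(x_k,s\bar e)/\|x_k\|\to s\,d^TW\bar e+d^Tc(s)>0.
$$
So $\limsup\psi(x_k)\le s$. As $s$ can be arbitrarily small, the claim follows.

Let $y(x)$ attain the minimum defining $\psi(x)$. Then $y(x)\to0$, and Lemma \ref{lem:major} applies in $\R^n$ to $Z=\Phi\setminus\{0\}$ and $\chi(x)=-f_1(x,y(x))$. The objective $f_1(x,y)+\rho(x)$ satisfies (\ref{resp}) and agrees with $f_1$ at $x=0$. It defines the required replica.
\end{proof}

\begin{remark}
The second-order conditions of \cite{DZ} are special cases. Under Jacobian uniqueness, (\ref{sosc}) holds and (\ref{c2}) is impossible. If $a^Td=0$, strict complementarity shows that $S(d)$ is the affine set $\{e:\J h\,(d,e)=0,\ \J g\,(d,e)=0\}$. The maximum of $Q(d,\cdot)$ on this set equals $\nabla^2\varphi[d]^2$, where $\varphi$ is the local value function. Hence (b) and (\ref{c1}) are the upper-level conditions of \cite[Theorem 3.1]{DZ}.

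Conversely, assume as in \cite[Theorem 3.2]{DZ} that $\Lambda\ne\emptyset$ and that $\nabla^2\varphi[d]^2+\Theta(d)>0$ for all $d\in T\setminus\{0\}$ with $a^Td=0$. Then no test pair has $d=0$. Pairs with $a^Td>0$ have $\sigma=+\infty$, and the remaining pairs have $\sigma>0$ by (\ref{LP}). So Theorem \ref{th:suf} applies.
\end{remark}

By Theorem \ref{th:best}, condition (\ref{SC}) can be relaxed in its setting only by using information beyond the first two derivatives at the origin. One such piece of information, used in \cite{MY}, is Robinson stability \cite{GM}. We need it only for $x\in\Phi$:
\begin{equation}\label{RS}
\dist(y,Y(x))\le\kappa\Big(\|h(x,y)\|+\sum_{i=1}^{m_2}\max\{g_i(x,y),0\}\Big)
\quad\mbox{for $x\in\Phi$ and $(x,y)$ near $0$.}
\end{equation}

\begin{theorem}\label{th:rs}
(Quadratic Growth under Robinson Stability) Suppose that MSCQ holds for $\Phi$ and that (\ref{RS}) holds for some $\kappa>0$. The following statements are equivalent.
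\begin{itemize}
\item[(i)] For some $\gamma>0$, we have $f(0,y)\le-\gamma\|y\|^2$ for $y\in Y(0)$ near $0$, and (\ref{resp}) holds with $f(x,y(x))\ge\gamma\|(x,y(x))\|^2$.
\item[(ii)] Condition (\ref{sosc}) holds, and for each test pair there are $e\in S(d)$ and $\gamma'>0$ such that $q_\pi(d,w,e)\ge2\gamma'\lambda_0$ for all $\pi\in\Pi(d)$.
\end{itemize}
\end{theorem}
\begin{proof}
Assume (ii). Lemma \ref{lem:sosc} gives the first inequality in (i). If the second assertion fails for every $\gamma$, there are $x_k\to0$ in $\Phi\setminus\{0\}$ for which no $y\in Y(x_k)$ satisfies both $\|y\|\le k\|x_k\|^{1/2}$ and $f(x_k,y)\ge\|(x_k,y)\|^2/k$. Apply Proposition \ref{prop:scale} with $\beta_0=\gamma'$ and $\beta_i=0$ for $i\ge1$. By (\ref{RS}), the resulting points can be moved by $o(s_k^2)$ into $Y(x_k)$. They then satisfy $y_k=O(s_k)$ and $f(x_k,y_k)\ge\gamma's_k^2/2$ for large $k$, which is a contradiction.

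Assume (i). If (\ref{sosc}) failed, then by (\ref{RS}) the points in Lemma \ref{lem:sosc} could be moved by $o(\|y_k\|^2)$ into $Y(0)$, contrary to (i). Now fix a test pair and take $x_k$ from Lemma \ref{lem:arc}. For any $e\in S(d)$, (\ref{RS}) gives $y_k'=t_ke+O(t_k^2)$ in $Y(x_k)$. If $\pi\in\Pi(d)$ has $\lambda_0=0$, then
$$
0\le\cL_\pi(x_k,y_k')=\tfrac12t_k^2\,q_\pi(d,w,e)+o(t_k^2),
$$
so $q_\pi(d,w,e)\ge0$. Next apply Proposition \ref{prop:upper} to $y_k=y(x_k)$, with $\beta_0=\gamma$ and $\beta_i=0$ for $i\ge1$. For a fixed large $k$, it gives $q_\pi(d,w,e_k)>0$ for the finitely many $\pi\in\cE\cap\Pi(d)$ with $\lambda_0>0$. With $e=e_k$ and small $\gamma'$, the inequality in (ii) thus holds on $\cE\cap\Pi(d)$. By linearity it holds on $\Pi(d)$.
\end{proof}

In particular, in this setting (ii) follows from every condition that yields quadratic growth at both levels with a calm radius function. The next example lies outside the calm theory.

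\begin{example}\label{ex1}\rm
Identify $\R^2$ with $\mathbb{C}$. Let $x=(\xi,x_3)$ and $y=(\zeta,y_3)$ range over $\mathbb{C}\times\R$, let $\omega$ be a primitive cube root of unity, and let $\theta\in\R$. Take $\Phi=\R^3$, $f=y_3$ and
$$
g_j=y_3-\theta x_3^2-\tfrac14|\zeta|^2-{\rm Re}\big(\omega^j(\zeta^2-\xi)\big),\qquad j=1,2,3.
$$
At the lower level MFCQ holds and LICQ fails, and $\Pi=\{\lambda\ge0:\lambda_0=\lambda_1+\lambda_2+\lambda_3\}$. We use the inequality $\min_j{\rm Re}(\omega^jp)\le-|p|/2$ for $p\in\mathbb{C}$. It shows that $S(d)\ne\emptyset$ exactly when $d_\xi=0$. In that case $S(d)=\mathbb{C}\times\{0\}$, $\Pi(d)=\Pi$, and
$$
q_\pi(d,w,e)=\sum_{j=1}^3\lambda_j\Big[2\theta d_3^2+\tfrac12|e_\zeta|^2+{\rm Re}\big(\omega^j(2e_\zeta^2-w_\xi)\big)\Big].
$$
For $w=0$, one of the brackets is at most $2\theta d_3^2-|e_\zeta|^2/2$. Taking $d=0$ shows that (\ref{sosc}) holds. If $\theta<0$, taking $d=(0,1)$ gives $\sigma(d,0)<0$, so the origin is not a local minimax point. If $\theta>0$, the choice $2e_\zeta^2=w_\xi$ verifies (\ref{SC}), so the origin is a local minimax point of every replica.

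Every response to $(\xi,0)$ satisfies $0\le y_3\le\frac54|\zeta|^2-\frac12|\xi|$. So for $\theta>0$ the local minimax point is not calm, and the exponent $1/2$ in Theorem \ref{th:suf} cannot be increased.
\end{example}

\begin{example}\label{ex2}\rm
Let $n=m=1$, $\Phi=\R_+$ and $f=2y^3-xy-x^2$. With $Y(x)=\{y:y\ge0,\ y^2\le x\}$, the origin is a local minimax point, because $Y(0)=\{0\}$ and $\sqrt x$ is a response for $x\le1$. For the test pair $(1,0)$, the quotient in (\ref{sigma}) is $(-2-2e)/(1+e^2)$ with $e\ge0$. Its supremum is $0$, although its numerator never exceeds $-2$. Thus the denominator cannot be omitted from Theorem \ref{th:nec}.

With $Y(x)=\R_+$ instead, (\ref{NC}) still holds, but both (\ref{c1}) and (\ref{c2}) fail at $d=1$. By Theorem \ref{th:licq}, the origin is a local minimax point of no replica. Thus (\ref{sosc}) cannot be omitted from Theorem \ref{th:best}(ii).
\end{example}

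\section{Some Concluding Remarks}

Theorems \ref{th:nec} and \ref{th:suf} give second-order conditions for local minimax points without Jacobian uniqueness, lower-level constraint qualifications or calmness. Under MSCQ for $\Phi$ and full row rank of $\J_yh$, the sufficient condition is the weakest one that depends only on the first two derivatives at the point. If the lower-level problem also satisfies (\ref{sosc}) or LICQ, Theorems \ref{th:best} and \ref{th:licq} decide whether a given second-order expansion leads to a local minimax point always, sometimes or never.

Two cases are not settled here. When both (\ref{sosc}) and LICQ fail, Theorem \ref{th:nec} remains valid, but we have not identified the strongest necessary condition. When $\J_yh$ is rank deficient, Theorem \ref{th:best}(i) can fail. For example, let $\Phi=\R$, $f=2x^2-y^2$ and $h=y^2-x^2$. Then $\sigma(1,0)\le0$, yet in every replica the intermediate value theorem provides a response between $0$ and $6x/5$. An exact criterion for this case would have to describe when degenerate quadratic equations remain solvable under perturbation.

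\end{document}
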